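\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.35in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\TS}{\mathrm{TS}_\alpha}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of $L^p$ Error Bounds for Approximations of Subordinators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference of two independent subordinators can be approximated by a difference of randomly stopped L\'evy processes, rescaled by a small parameter $a$. Grabchak and Saba bounded the $L^p$ distance between the two distribution functions. They assume that the target has a finite mean and an integrable characteristic function, and that the processes have finite variation, no drift, a positive mean, and a finite variance. We give a short proof of their theorem, including its constants, from one conditional variance and one pointwise inequality. No smoothing inequality is needed. Under the same assumptions, the proof gives an error of order at most $\sqrt a$ for every $p\in[1,\infty]$, and it removes their second moment condition on the target. A separate argument gives the order $a$ for tempered stable targets with index in $(0,1)$ and a finite mean. For Poisson mixtures this last order is exact.
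\end{abstract}

\section{Introduction}

A subordinator is an infinitely divisible distribution on $[0,\infty)$, or a random variable with such a distribution. If $X$ is a subordinator and $Z$ is an independent Poisson process with rate $1$, then the scaled Poisson mixture $aZ(X/a)$ converges to $X$ as $a\downarrow0$. The mixture is often easier to simulate than $X$ itself, notably for tempered stable (TS) distributions, so one wants to know the size of the error. For background, see \cite{KX} on Poisson mixtures and \cite{Ros} on TS distributions.

Grabchak and Saba \cite{GS} studied this question in a bilateral setting, with more general L\'evy processes in place of $Z$. Their main result, Theorem 1 of \cite{GS}, bounds the $L^p$ distance between the distribution functions. Under moment conditions, and for a target with an integrable characteristic function, the bound has order $a^{1/2}$ for $p=\infty$ and $a^{1/(2p)}$ for $p<\infty$. Their proof is the only earlier one that we know of. It estimates the difference of the two characteristic functions and the difference of their derivatives, and then applies three smoothing inequalities of Esseen type, for which see \cite{Bob}.

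Our first aim is to give a simpler proof. We compare the target $X$ with its approximation $Y_a$ on the probability space where they are defined. A point $x$ contributes to the error only when it lies between them, and for any $\sigma>0$
$$
\left|1_{[Y_a\le x]}-1_{[X\le x]}\right|\le\frac{\sigma^2+(Y_a-X)^2}{\sigma^2+(X-x)^2}.
$$
Because $X$ is infinitely divisible, the expectation of the right side can be computed. This is the main step, and it yields a bound that implies all three inequalities of \cite{GS} with their constants. Our second aim is to treat the TS case, which is Theorem 2 of \cite{GS}. Under the same moment conditions we obtain the order $a$ for every $p$. The proof of the main theorem does not depend on this part.

Several ingredients are known. The mean square error of a scaled Poisson mixture is a classical computation. Pellerin, Durmus, Berger, and Barat \cite{PDBB} use it to bound Wasserstein distances, and our $L^1$ bound is the same argument in the present setting. The identity in Lemma \ref{lemma: moment} rests on a bilateral form of Steutel's description \cite{Ste} of the size-biased version of an infinitely divisible distribution. See \cite{AH} for its role in Stein's method and \cite{Daly} for an application to distances between Poisson mixtures. Uniform approximation of a mixing distribution by its scaled Poisson mixtures was studied by Adell and de la Cal \cite{AC}; see also \cite{San}. We claim no novelty for first order rates in the one-sided Poisson case with a smooth mixing distribution. What we add to the main theorem is the use of the displayed inequality together with Steutel's identity, which replaces the smoothing inequalities.

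Section \ref{sec: background} fixes the setting and Section \ref{sec: main} states the results. Section \ref{sec: proofs} contains the proofs. In Section \ref{sec: ext} we consider characteristic functions that are not integrable and answer a question from \cite{GS}.

Our notation follows \cite{GS}. We abbreviate cumulative distribution function to cdf and probability density function to pdf. The indicator of $A$ is $1_A$, and $X\sim\mu$ means that $X$ has distribution $\mu$. The norm of $L^p(\R)$ is $\|\cdot\|_p$, and $\|\cdot\|_\infty$ is the supremum norm. Integrals without limits are over $\R$.

\section{Background}\label{sec: background}

Let $M$ be a Borel measure on $\R$ with $M(\{0\})=0$ and $\int\min\{|y|,1\}M(\rd y)<\infty$. Then $\mu=\ID_0(M)$ denotes the infinitely divisible distribution with characteristic function
\begin{equation}\label{eq: LK}
\hat\mu(s)=\exp\left\{\int\left(e^{isy}-1\right)M(\rd y)\right\},\quad s\in\R.
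\end{equation}
A random variable $X\sim\mu$ can be realized as $X=X^+-X^-$, where $X^+$ and $X^-$ are independent subordinators. Here $X^+$ and $-X^-$ are given by \eqref{eq: LK} with $M$ restricted to $(0,\infty)$ and to $(-\infty,0)$, respectively.

We use the following standard facts, see Section 25 of \cite{Sato}. If $\int|y|M(\rd y)<\infty$, then $X^+$ and $X^-$ have finite means. If $\int(|z|+z^2)L(\rd z)<\infty$ and $Z$ is a L\'evy process with $Z(1)\sim\ID_0(L)$, then
\begin{equation}\label{eq: moments}
\rE[Z(t)]=t\int zL(\rd z)\quad\mbox{and}\quad\mathrm{Var}(Z(t))=t\int z^2L(\rd z).
\end{equation}

The TS distribution $\TS(g,\eta_-,\eta_+)$ is $\ID_0(M)$ with
$$
M(\rd y)=\left(\eta_-1_{[y<0]}+\eta_+1_{[y>0]}\right)g(y)|y|^{-1-\alpha}\rd y.
$$
Here $\alpha\in(0,1)$, the constants $\eta_\pm\ge0$ are not both zero, and $g\ge0$ is a bounded Borel function with $g(y)\to1$ as $y\to0$.

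\section{Main Results}\label{sec: main}

Fix $\mu=\ID_0(M)$ with $M\ne0$, and fix $\nu=\ID_0(L)$. Set
$$
r_0=\int|\hat\mu(s)|\rd s,\qquad m_j=\int|y|^jM(\rd y),\qquad\zeta_j=\int|z|^jL(\rd z),\qquad j=1,2.
$$
As in \cite{GS}, we always assume that $\zeta_1<\infty$ and that $\gamma:=\int zL(\rd z)>0$. Let $X=X^+-X^-\sim\mu$ be as above. Let $Z^+$ and $Z^-$ be L\'evy processes with $Z^\pm(1)\sim\nu$, independent of each other and of $(X^+,X^-)$. For $a>0$ the approximation is
$$
Y_a=aZ^+\left(\frac{X^+}{a\gamma}\right)-aZ^-\left(\frac{X^-}{a\gamma}\right).
$$
We write $F$ and $F_a$ for the cdfs of $X$ and $Y_a$, and we put
$$
c=a\zeta_2/\gamma\quad\mbox{and}\quad\sigma=\sqrt{cm_1}=\sqrt{am_1\zeta_2/\gamma}>0.
$$

\begin{thrm}\label{thrm: main}
Suppose that $m_1,\zeta_1,\zeta_2<\infty$. For every $a>0$,
\begin{equation}\label{eq: endpoints}
\|F_a-F\|_1\le\sigma\quad\mbox{and}\quad\|F_a-F\|_\infty\le\sigma\int e^{-\sigma|s|}|\hat\mu(s)|\rd s.
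\end{equation}
If also $r_0<\infty$, then for every $p\in[1,\infty]$
\begin{equation}\label{eq: all p}
\|F_a-F\|_p\le r_0^{1-1/p}\sigma=r_0^{1-1/p}\sqrt{am_1\zeta_2/\gamma}.
\end{equation}
\end{thrm}

For $1<p<\infty$ this improves the order $a^{1/(2p)}$ to $a^{1/2}$, and $m_2$ may be infinite. It also implies Theorem 1 of \cite{GS} exactly as stated there, which is the following.

\begin{cor}\label{cor: GS}
Suppose that $r_0,m_1,\zeta_1,\zeta_2<\infty$, and let $\kappa=m_1\zeta_2/(2\gamma)$ and $a>0$.\\
1. We have
$$
\|F_a-F\|_\infty\le\sqrt a\left(\frac{\kappa e^\kappa}{\pi}+\frac{12}{\pi^2}\right)r_0.
$$
2. For $p\in[2,\infty)$,
$$
\|F_a-F\|_p\le\sqrt a\,\frac{\kappa e^\kappa}{2}r_0^{1-1/p}+4(p-1)a^{1/(2p)}.
$$
3. If $m_2<\infty$ and $p\in[1,\infty)$, then $\|F_a-F\|_p\le\|F_a-F\|_1^{1/p}\le C_a^{1/p}a^{1/(2p)}$, where
$$
C_a=\left((\sqrt a+1)e^\kappa m_1+\frac{\zeta_1}{\gamma}m_2+2\sqrt a\,m_1+e^\kappa m_1^2\frac{\zeta_1}{\gamma}\right)\frac{\zeta_2}{2\gamma}r_0^{1/2}+4\pi.
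$$
\end{cor}

For TS distributions, Theorem 2 of \cite{GS} gives the orders $a^{1/(2-\alpha)}$ for $p=\infty$ and $a^{1/(p(2-\alpha))}$ for $p<\infty$, with $m_2<\infty$ required when $p<2$. The next result improves these rates.

\begin{thrm}\label{thrm: TS}
Let $\mu=\TS(g,\eta_-,\eta_+)$ and suppose that $m_1,\zeta_1,\zeta_2<\infty$. There is a constant $K$, depending only on $\mu$ and $\nu$, such that
$$
\|F_a-F\|_p\le Ka\quad\mbox{for all }a>0\mbox{ and }p\in[1,\infty].
$$
If $Z^\pm$ are Poisson processes with rate $1$, then there is also a $k>0$ such that $\|F_a-F\|_p\ge ka$ for all $p\in[1,\infty]$ and all sufficiently small $a$.
\end{thrm}

\section{Proofs}\label{sec: proofs}

Throughout this section $m_1,\zeta_1,\zeta_2$ are finite. The main theorem needs only the following lemma.

\begin{lemma}\label{lemma: moment}
Let $N=Y_a-X$. Then $\rE[N^2]=\sigma^2$, and $\left|\rE[N^2e^{isX}]\right|\le\sigma^2|\hat\mu(s)|$ for all $s\in\R$.
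\end{lemma}

\begin{proof}
By \eqref{eq: moments}, given $(X^+,X^-)$, the random variable $Y_a$ has mean $X$ and variance $c(X^++X^-)$. Differentiating \eqref{eq: LK} for $X^+$ and for $-X^-$ gives
$$
\rE\left[X^\pm e^{\pm isX^\pm}\right]=\rE\left[e^{\pm isX^\pm}\right]\int_{\pm y>0}|y|e^{isy}M(\rd y).
$$
Since $X^+$ and $X^-$ are independent,
$$
\rE\left[N^2e^{isX}\right]=c\,\rE\left[(X^++X^-)e^{isX}\right]=c\,\hat\mu(s)\int|y|e^{isy}M(\rd y).
$$
The last integral equals $m_1$ at $s=0$, and its modulus never exceeds $m_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: main}]
Let $I(x)=\left|1_{[Y_a\le x]}-1_{[X\le x]}\right|$, so that $|F_a(x)-F(x)|\le\rE[I(x)]$. Since $\int I(x)\rd x=|N|$, we have $\|F_a-F\|_1\le\rE|N|\le\sigma$.

If $I(x)=1$, then $x$ lies between $X$ and $Y_a$, and so $|X-x|\le|N|$. Hence
$$
I(x)\le\frac{\sigma^2+N^2}{\sigma^2+(X-x)^2}=\frac{\sigma^2+N^2}{2\sigma}\int e^{is(X-x)-\sigma|s|}\rd s.
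$$
Take expectations. By Fubini's theorem and Lemma \ref{lemma: moment},
$$
\rE[I(x)]\le\frac1{2\sigma}\int e^{-\sigma|s|}\left|\rE\left[(\sigma^2+N^2)e^{isX}\right]\right|\rd s\le\sigma\int e^{-\sigma|s|}|\hat\mu(s)|\rd s.
$$
This proves \eqref{eq: endpoints}. The right side is at most $\sigma r_0$, so \eqref{eq: all p} follows from the inequality $\|\cdot\|_p\le\|\cdot\|_1^{1/p}\|\cdot\|_\infty^{1-1/p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: GS}]
We only have to compare constants, using $\sigma=\sqrt{2\kappa a}$.

For Part 1, if $\kappa\le1/2$, then $\sqrt{2\kappa}\le1<12/\pi^2$. Otherwise $e^\kappa>\pi/2$, and so $\sqrt{2\kappa}\le1+\kappa/2\le12/\pi^2+\kappa e^\kappa/\pi$. In both cases \eqref{eq: all p} gives the claim.

For Parts 2 and 3, note that $|F_a-F|\le1$ implies $\|F_a-F\|_p\le\|F_a-F\|_1^{1/p}\le\sigma^{1/p}$. If $\kappa\le2$, then $\sigma\le2\sqrt a$, and both parts follow. If $\kappa>2$, then $\sqrt{2\kappa}\le\kappa\le\kappa e^\kappa/2$, so Part 2 follows from \eqref{eq: all p}. Further, $|\hat\mu(s)|\ge1-|s|\rE|X|\ge1-m_1|s|$, and integrating over $|s|\le1/m_1$ gives $r_0\ge1/m_1$. As $\zeta_1\ge\gamma$, we get $C_a\ge\kappa(1+m_1)m_1^{-1/2}\ge2\kappa\ge\sqrt{2\kappa}$, which gives Part 3.
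\end{proof}

This completes the proof of the main theorem of \cite{GS}. The rest of the section concerns Theorem \ref{thrm: TS}, for which we first treat a single nonnegative stopping variable. The last step of the next proof, where the unknown distance is absorbed into the left side, is a familiar device from proofs of the Berry--Esseen theorem; see, e.g., \cite{Bol}.

\begin{lemma}\label{lemma: smooth}
Let $T\ge0$ be independent of $Z^+$ and have a smooth pdf $f$ such that $\int(1+|x|)|f^{(j)}(x)|\rd x<\infty$ for $j=0,1,2$. Set $Y=aZ^+(T/(a\gamma))$, $D(x)=P(Y\le x)-P(T\le x)$, and $B_j=\int_0^\infty x|f^{(j)}(x)|\rd x$. Then
$$
\|D\|_1\le cB_1\quad\mbox{and}\quad\|D\|_\infty\le9cB_2.
$$
\end{lemma}

\begin{proof}
Both $f$ and $f'$ vanish at infinity, so $f(t)\le\int_t^\infty|f'(x)|\rd x$ and $|f'(t)|\le\int_t^\infty|f''(x)|\rd x$. It follows that
\begin{equation}\label{eq: B}
1\le B_1\quad\mbox{and}\quad\|f\|_\infty\le\int_0^\infty\sup_{x\ge t}|f'(x)|\rd t\le B_2.
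\end{equation}
Let $\Theta=aUV$, where $U$ has distribution $z^2L(\rd z)/\zeta_2$, $V$ has pdf $2(1-v)$ on $(0,1)$, and $U,V,T,Z^+$ are independent. By Taylor's formula, the generator of the L\'evy process $W(t)=aZ^+(t/(a\gamma))-t$ acts on a bounded smooth function $h$ with bounded derivatives by
$$
\mathcal Ah(y)=\frac1{a\gamma}\int\left(h(y+az)-h(y)-azh'(y)\right)L(\rd z)=\frac c2\rE[h''(y+\Theta)].
$$
Dynkin's formula states that $\rE[h(x+W(u))]-h(x)=\int_0^u\rE[\mathcal Ah(x+W(t))]\rd t$. Let $\phi$ be smooth with compact support, take $h(y)=\int_y^\infty\phi(v)\rd v$ and $u=x$, and integrate against $f(x)\rd x$. Write $R_t=W(t)+\Theta$. Fubini's theorem, which applies since $\rE[T]<\infty$, and an integration by parts in $x$ give
\begin{align}
\int\phi(x)D(x)\rd x&=\rE[h(Y)]-\rE[h(T)]=-\frac c2\int_0^\infty\rE\int_t^\infty f(x)\phi'(x+R_t)\rd x\,\rd t\nonumber\\
&=\frac c2\rE[\phi(Y+\Theta)]+\frac c2\int_0^\infty\rE\int_t^\infty f'(x)\phi(x+R_t)\rd x\,\rd t.\label{eq: identity}
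\end{align}
Taking the supremum over $|\phi|\le1$ yields $\|D\|_1\le c(1+B_1)/2\le cB_1$.

Now put $\Delta=\|D\|_\infty\le1$. Let $\phi\le1/(2c)$ be a smooth pdf supported in an interval $J$ of length $3c$. Conditioning on $\Theta$ shows that $P(Y+\Theta\in J)\le3c\|f\|_\infty+2\Delta$. So, by \eqref{eq: B} and \eqref{eq: identity},
$$
\left|\int\phi(x)D(x)\rd x\right|\le\frac{3cB_2+2\Delta}4+\frac{cB_2}2=\frac\Delta2+\frac54cB_2.
$$
The function $D(x)+B_2x$ is nondecreasing. Choosing $J=[x,x+3c]$ and $J=[x-3c,x]$ therefore gives $|D(x)|\le\Delta/2+\frac54cB_2+3cB_2$ for every $x$. Hence $\Delta\le\frac{17}2cB_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: TS}]
Suppose that $\eta_+>0$. We check that Lemma \ref{lemma: smooth} applies to $X^+$. In distribution, $X^+$ is the sum of independent subordinators $T_1$ and $T_2$, whose L\'evy measures are the restrictions of $M$ to $(0,1]$ and $(1,\infty)$. Let $e^\psi$ be the characteristic function of $T_1$, as in \eqref{eq: LK}. Then $|\psi^{(j)}|\le m_1$ for every $j\ge1$. For large $|s|$ we have $g\ge1/2$ on $(0,1/|s|)$, and so, as in \cite{GS},
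$$
-\mathrm{Re}\,\psi(s)\ge\frac{\eta_+}2|s|^\alpha\int_0^1(1-\cos y)y^{-1-\alpha}\rd y.
$$
Thus $e^\psi$ is a Schwartz function, and $T_1$ has a Schwartz pdf $f_1$. The pdf $f(x)=\rE[f_1(x-T_2)]$ of $X^+$ is then bounded and smooth, and for each $j$
$$
\int(1+|x|)|f^{(j)}(x)|\rd x\le(1+\rE[T_2])\int(1+|x|)|f_1^{(j)}(x)|\rd x<\infty.
$$
The same holds for $X^-$ if $\eta_->0$. A side with $\eta_\pm=0$ vanishes from both $X$ and $Y_a$.

Adding an independent random variable to two random variables, or changing the sign of both, does not increase the $L^p$ distance between their cdfs. So $\|F_a-F\|_p$ is at most the sum of the errors for the two sides. Lemma \ref{lemma: smooth} now gives the upper bound for $p=1$ and $p=\infty$, and hence for all $p$.

For the lower bound, note that $X$ has a continuous pdf. It is at least some $b>0$ on an interval $J$ of length $\ell\in(0,1]$. In the Poisson case $F_a$ is constant on each cell $[ja,(j+1)a)$, $j\in\mathbb Z$. If the cell lies in $J$, the integral of $|F_a-F|$ over it is at least
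$$
\int_{ja}^{ja+a/2}\left(F(x+a/2)-F(x)\right)\rd x\ge ba^2/4.
$$
For $a\le\ell/4$ there are at least $\ell/(2a)$ such cells. By H\"older's inequality, $\|F_a-F\|_p\ge\int_J|F_a(x)-F(x)|\rd x\ge b\ell a/8$.
\end{proof}

\section{Extensions}\label{sec: ext}

The bounds in \eqref{eq: endpoints} do not require $r_0<\infty$. We record two consequences, still assuming that $m_1,\zeta_1,\zeta_2<\infty$.

First, for every $p\in[1,\infty)$,
$$
\|F_a-F\|_p\le\sigma^{1/p}=(am_1\zeta_2/\gamma)^{1/(2p)}.
$$
For $r_0=\infty$ and $p<2$, Section 7.1 of \cite{GS} obtains the order $a^{2/(5p)}$ when $m_2<\infty$. It leaves open whether the loss relative to $a^{1/(2p)}$ is real. The bound above shows that it is not.

Second, we can bound the Kolmogorov distance for some distributions with an unbounded pdf. If $|\hat\mu(s)|\le A|s|^{-\beta}$ for some $A>0$ and $\beta\in(0,1)$, then \eqref{eq: endpoints} gives
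$$
\|F_a-F\|_\infty\le2A\,\Gamma(1-\beta)\,(am_1\zeta_2/\gamma)^{\beta/2}.
$$
This applies, with $A=\lambda^\beta$, to the gamma distribution with shape $\beta<1$ and rate $\lambda$. We do not claim that these two rates are optimal.

\end{document}
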